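\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\hel}{\mathsf{hel}}
\newcommand{\el}{\mathsf{el}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pcal}{\pi_{\mathrm{cal}}}
\newcommand{\ph}{\widehat{\pi}}
\newcommand{\pt}{\widetilde{\pi}}
\newcommand{\ps}{\pi^\star}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dsq}{\mathfrak{d}_{\mathrm{sq}}}
\newcommand{\dhel}{\mathfrak{d}_{\mathrm{hel}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
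\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\title{Logarithmic Value Incentives:\\
Optimal Regret for Online RLHF without Uncertainty Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-incentivized preference optimization (VPO) explores by adding a value term to the loss of direct preference optimization (DPO). It thereby avoids confidence intervals, which are out of reach for large language models. Its regret guarantee over $T$ rounds, like those of its successors, is no better than $\sqrt T$. Logarithmic regret is possible under KL regularization of strength $\beta$, but the known methods need an uncertainty bonus for every response, a coverage assumption, or a factor exponential in $1/\beta$.

We show that a value incentive alone suffices, provided that it is calibrated against the current DPO policy and passed through a logarithm. For a realizable policy class $\Pi$, the resulting algorithm has regret $\widetilde{\cO}(e^R\fd\log|\Pi|/\beta)$, polylogarithmic in $T$. Here $R$ is the reward range and $\fd$ is bounded by a generalized eluder dimension. A lower bound matches all four factors simultaneously, up to logarithms. The change of objective is needed: with the standard calibrations, a linear incentive has regret $\Omega(\sqrt T)$ under every adaptive choice of its weight. We also give a tuning-free weight and extend the logarithmic regret bound to multi-turn environments with unknown stochastic transitions.
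\end{abstract}

\section{Introduction}

Online reinforcement learning from human feedback (RLHF) improves a language model by generating pairs of responses and asking which one is better. Labels are expensive, so the choice of pairs matters. Classical exploration methods choose them by attaching a confidence interval to each response, and such intervals are hard to obtain for large neural networks.

\citet{cen} proposed a way around this. Their algorithm, VPO, biases the likelihood toward reward models of high optimal value, and the bias becomes one extra term in the DPO loss \citep{dpo}. For $d$-dimensional linear rewards bounded by $C$, they proved regret $\widetilde{\cO}(e^{2C+C/\beta}\sqrt{\kappa dT})$, where $\kappa$ depends on a calibration policy. They left open how to select the weight of the bias without prior information, how to choose the calibration policy, and how far the approach extends in reinforcement learning (RL).

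It has since emerged that $\sqrt T$ is not the right rate. With KL regularization, regret can be logarithmic in $T$ and linear in $1/\beta$ \citep{zhao25}. The algorithm that achieves this, however, uses the very confidence intervals that VPO was designed to avoid, and its analysis needs optimism at every response. A value incentive is optimistic only on average. This raises the following question.
\begin{center}
\emph{Can exploration driven by a training loss attain the optimal regret of online RLHF,\\ or does avoiding uncertainty estimation have a statistical price?}
\end{center}

\subsection{Our contributions}

We show that the optimal regret is attainable.
\begin{itemize}
\item[\textbf{(i)}] We introduce LogVPO, which trains an exploratory policy on the DPO loss minus the \emph{logarithm} of a value incentive. For general policy classes its regret is polylogarithmic in $T$ and linear in $1/\beta$, with both responses of each pair counted (Theorem~\ref{thm:main}). The bound is minimax optimal in its parameters up to logarithms (Theorem~\ref{thm:lower}). To our knowledge, it is the first regret bound below $\sqrt T$ for a value-incentivized method in RLHF.

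\item[\textbf{(ii)}] We prove that tuning the weight of the linear incentive cannot achieve this. On a class of four policies, every adaptive weight gives regret $\Omega(\sqrt T)$ under the standard calibrations, while LogVPO has regret $\cO(\log^4T)$ (Theorem~\ref{thm:linear}). The weight of the logarithmic incentive can be read off the training losses, with no knowledge of any complexity parameter (Theorem~\ref{thm:free}).

\item[\textbf{(iii)}] The same algorithm admits a bound with no factor $e^R$ (Theorem~\ref{thm:range}). The same principle gives polylogarithmic regret in multi-turn environments with unknown stochastic transitions (Theorem~\ref{thm:multi}).
\end{itemize}

\subsection{Related work}

\paragraph{Value incentives.} Reward-biased maximum likelihood goes back to \citet{kumar}, and \citet{mex} proved $\sqrt T$ regret for it with general function approximation. \citet{cen}, \citet{xpo} and \citet{selm} brought it to RLHF. The XPO algorithm of \citet{xpo} has a $\sqrt T$-type guarantee for general policy classes. \citet{sepopo} removed the exponential dependence on the reward range for the unregularized objective. \citet{liyan} showed that the sampling rules of VPO and XPO can have linear regret for an exponentially long time. They calibrate against the previous iterate and obtain regret of order $T^{(\beta+1)/(\beta+2)}$ in multi-armed bandits.

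\paragraph{Fast rates under KL regularization.} \citet{zhao24} obtained fast rates under coverage. \citet{zhao25} proved logarithmic regret for scalar rewards using pointwise bonuses, and remarked that the method extends to preferences. \citet{ji} gave nearly matching bounds for multi-armed bandits. Greedy sampling needs no bonus \citep{wu,wang}, but passive exploration pays a factor exponential in $1/\beta$ in the worst case \citep{xpo}. \citet{lee} and \citet{kim} give fast rates under coverage conditions, and \citet{fmr} do so for linear softmax policies using explicit feature covariances.

\paragraph{Ideas used here.} Pairing a greedy policy with an exploratory one follows \citet{xiong}, whose explorer maximizes an explicit uncertainty measure. \citet{nan} train an explorer for Nash learning. A moving calibration policy appears in \citet{liyan}. Our data-driven weight is a sequential likelihood ratio in the style of \citet{wasserman} and \citet{emmenegger}. The new ingredients are the logarithmic incentive and the proof that it yields a second-order regret bound without pointwise optimism.

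\section{Preliminaries}

\paragraph{RL fine-tuning.} Prompts $x\in\mathcal X$ are drawn from $\rho$, and responses lie in a finite set $\mathcal Y$. Fix $\beta>0$ and a reference policy $\pref$ of full support. Define
\[
D(\pi,\pi')=\beta\,\EE_{x\sim\rho}\,\KL\big(\pi(\cdot|x)\,\|\,\pi'(\cdot|x)\big),
\qquad
J(r,\pi)=\EE_{x\sim\rho,\,y\sim\pi(\cdot|x)}[r(x,y)]-D(\pi,\pref).
\]
The maximum $J^\star(r)$ of $J(r,\cdot)$ is attained by $\pi_r\propto\pref\,e^{r/\beta}$, and substitution gives
\begin{equation}\label{eq:gap}
J^\star(r)-J(r,\pi)=D(\pi,\pi_r).
\end{equation}
The true reward is $r^\star$, and $\ps=\pi_{r^\star}$.

\paragraph{Preference data and DPO.} For a comparison $z=(x,y,y')$, put
\[
\Delta_\pi(z)=\beta\log\frac{\pi(y|x)}{\pref(y|x)}-\beta\log\frac{\pi(y'|x)}{\pref(y'|x)} .
\]
Then $\Delta^\star(z):=\Delta_{\ps}(z)=r^\star(x,y)-r^\star(x,y')$. In the Bradley--Terry model, the label $o\in\{\pm1\}$ has probability $\sigma(o\Delta^\star(z))$, where $\sigma$ is the logistic function. The DPO loss before round $t$ is
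$\ell_t(\pi)=-\sum_{s<t}\log\sigma(o_s\Delta_\pi(z_s))$.

\begin{assumption}\label{as:real}
The learner has a policy class $\Pi$ with $\ps\in\Pi$. For some $R\ge1$, we have $|\Delta_\pi|\le R$ for all $\pi\in\Pi$.
\end{assumption}

This assumption is in force until Section~\ref{sec:multi}. We suppose that $\ell_t$ attains its minimum on $\Pi$. Let $N\le|\Pi|$ be the size of a $(1/T)$-net of $\{\Delta_\pi:\pi\in\Pi\}$ in the supremum norm. For $\delta\in(0,1)$, set
\[
L=2\log(eNT/\delta),\qquad \iota=\log(9RT).
\]

\paragraph{Online RLHF.} In round $t$ the learner chooses two policies $\pi_t,\pi_t'$. It draws $x_t\sim\rho$ and, independently given $x_t$, responses $y_t\sim\pi_t(\cdot|x_t)$ and $y_t'\sim\pi_t'(\cdot|x_t)$. It then observes $o_t$. We write $\nu_{\pi,\pi'}$ for the law of a comparison generated by $\pi,\pi'$. Both responses are charged, so by \eqref{eq:gap}
\[
\Reg=\sum_{t=1}^T\big[D(\pi_t,\ps)+D(\pi_t',\ps)\big].
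\]

\paragraph{Linear value incentives.} Up to a constant, the online VPO loss with weight $\alpha$ and calibration policy $\pcal$ is
\begin{equation}\label{eq:vpo}
\ell_t(\pi)-\alpha\,D(\pcal,\pi).
\end{equation}

\section{Logarithmic Value Incentives}

\subsection{General framework}

Let $\ph_t$ minimize $\ell_t$, and use it as the calibration policy. By \eqref{eq:gap}, the incentive $D(\ph_t,\pi)$ is the suboptimality that $\ph_t$ would have if $\pi$ were optimal. We train a second policy $\pt_t$ on the loss
\begin{equation}\label{eq:loss}
F_t(\pi)=\ell_t(\pi)-\lambda_t\log\big(1+t\,D(\ph_t,\pi)\big),
\end{equation}
and compare one response from each policy. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{$t=1,2,\ldots$}{
Compute the DPO policy $\ph_t\in\arg\min_{\pi\in\Pi}\ell_t(\pi)$.\;
Find $\pt_t\in\Pi$ with $F_t(\pt_t)\le\inf_{\pi\in\Pi}F_t(\pi)+\lambda_t$.\;
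Sample $x_t\sim\rho$, $y_t\sim\pt_t(\cdot|x_t)$, $y_t'\sim\ph_t(\cdot|x_t)$, and obtain the label $o_t$.\;
}
\caption{LogVPO for online RLHF}\label{alg}
\end{algorithm}

The gradient of \eqref{eq:loss} at $\pi$ equals that of \eqref{eq:vpo} with $\pcal=\ph_t$ and $\alpha=\lambda_t/(t^{-1}+D(\ph_t,\pi))$. It therefore involves the same quantities as a VPO gradient. The minimizers differ, however. A linear incentive always favors large gains, even when the data have refuted them many times. The logarithm exchanges each \emph{constant factor} of gain for a fixed amount of log-likelihood, so that it works in the same way at every scale.

Two lemmas explain the fast rate. The first says that the divergence between the two trained policies certifies the suboptimality of the DPO policy.

\begin{lemma}\label{lem:cert}
Suppose that $\lambda_t>0$ and $\ell_t(\ps)-\ell_t(\ph_t)\le\lambda_t$. Then
\begin{equation}\label{eq:cert}
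D(\ph_t,\ps)\le 8\,D(\ph_t,\pt_t)+8/t,
\end{equation}
and $\ell_t(\pt_t)-\ell_t(\ph_t)\le\lambda_t\log(9Rt)$.
\end{lemma}

The second says that this divergence is quadratic in the reward errors, measured on exactly the comparisons that the algorithm samples. No change of measure is needed, which is why $e^{R/\beta}$ does not appear.

\begin{lemma}\label{lem:curv}
For $\pi,\pi'\in\Pi$, let $w=(\Delta_\pi-\min\{\Delta_{\pi'},\Delta^\star\})\mathbf 1\{\Delta_\pi>\Delta_{\pi'}\}$. Then
\[
\max\big\{D(\pi',\pi),\ D(\pi,\ps)-D(\pi',\ps)\big\}\le\EE_{\nu_{\pi,\pi'}}\big[\min\{w,\,w^2/\beta\}\big].
\]
\end{lemma}

\subsection{Online RLHF: theory}

We measure how well errors on past comparisons control errors on the next one. The definition is a distributional eluder-type condition, in the spirit of \citet{jin} and \citet{omle}.

\begin{definition}\label{def:dim}
Let $\cG$ be a family of functions from comparisons to $[0,1]$. Then $\fd(\cG)$ is the smallest $\fd\ge1$ such that
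\[
\max_{t\le T}\sum_{s<t}\EE_{\nu_s}[g_t]\le\Lambda
\quad\Longrightarrow\quad
\sum_{t\le T}\EE_{\nu_t}[g_t]\le\fd\Lambda
\]
for all $\Lambda\ge\log(eT)$, all $g_1,\ldots,g_T\in\cG$, and all $\nu_1,\ldots,\nu_T\in\{\nu_{\pi,\pi'}:\pi,\pi'\in\Pi\}$.
\end{definition}

Write $\hel^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$ for the squared Hellinger distance. Let $h(a,b)$ be its value for the label distributions with logits $a$ and $b$, and let $h_\pi=h(\Delta_\pi,\Delta^\star)$. We use two instances of the definition:
\[
\dsq=\fd\big(\{(\Delta_\pi-\Delta^\star)^2/(4R^2):\pi\in\Pi\}\big),
\qquad
\dhel=\fd\big(\{h_\pi/2:\pi\in\Pi\}\big).
\]
They are controlled by the generalized eluder dimension \citep{russo,voql}, which we take in the form
\[
\el(\cG)=\sup_{z_1,\ldots,z_T}\ \sum_{t\le T}\ \sup_{g\in\cG}\frac{g(z_t)}{1+\sum_{s<t}g(z_s)} .
\]

\begin{lemma}\label{lem:dim}
\begin{itemize}
\item[(a)] $\fd(\cG)\le\max\{1,3\,\el(\cG)\}$, and $\el(\cG)\le|\mathcal X||\mathcal Y|^2\log(eT)$.
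\item[(b)] Suppose that any two distributions $\nu,\nu'$ in Definition~\ref{def:dim} satisfy $\nu\le K\nu'$ on $\{y\ne y'\}$. Then $\dsq,\dhel\le1+K\log(eT)$.
\item[(c)] $\dhel\le2e^R\dsq$.
\end{itemize}
\end{lemma}

Part (a) covers the setting of bonus-based methods. Part (b) always holds with $K=e^{4R/\beta}$, which is the regime of greedy sampling. The coefficient can be far smaller than both bounds. For example, let $\rho$ be uniform on $T$ prompts, and let each policy differ from $\ps$ on at most one prompt. Then $\dsq=1$, while $\el$ can be of order $T$.

Our main result is the following. The proofs for this subsection are in Appendix~\ref{app:online}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $\lambda_t=L$. With probability at least $1-\delta$,
\[
\Reg=\cO\Big(\min\Big\{\frac{e^R\,\dsq L\,\iota}{\beta},\ \sqrt{e^R\,\dsq L\,\iota\,T}\Big\}+\log(eT)\Big).
\]
\end{theorem}

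\begin{corollary}[Linear rewards]\label{cor:lin}
Let $\Pi$ consist of the policies $\pi_r$ with $r(x,y)=\langle\phi(x,y),\theta\rangle$, where $\theta\in\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta\|_2\le C$. With probability at least $1-\delta$,
\[
\Reg=\widetilde{\cO}\big(1+\min\{e^{2C}d^2/\beta,\ e^{C}d\sqrt T\}\big).
\]
\end{corollary}

This is the setting of \citet{cen}. The factors $e^{C/\beta}$ and $\kappa$ have disappeared, and $\sqrt T$ has become polylogarithmic. Our bound displays the log-covering number, of order $d$, which theirs absorbs in $\widetilde{\cO}$.

\paragraph{Large reward ranges.} The factor $e^R$ reflects comparisons whose outcome is nearly certain. Each of our two responses is favored by the policy that drew it, and this limits the effect.

\begin{theorem}\label{thm:range}
Suppose also that $\pi\le B\pref$ for all $\pi\in\Pi$. With $\lambda_t=L$ and probability at least $1-\delta$,
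\[
\Reg=\cO\big((R+\beta^{-1})\,B^\beta\,\dhel L\,\iota\;T^{\beta/(1+\beta)}\big).
\]
\end{theorem}

In a bandit with $A$ arms and $\pref\ge1/B$, this is $\widetilde{\cO}((R+\beta^{-1})B^\beta A^3T^{\beta/(1+\beta)})$. At $\beta=0.02$ the exponent of $T$ is below $0.02$. The exponent of \citet{liyan} always exceeds $1/2$, though their bound has no factor $1/\beta$.

\paragraph{A weight without prior information.} The covering number of a neural network is usually unknown. It can be replaced by the amount of overfitting observed so far:
\begin{equation}\label{eq:free}
\lambda_t=\log(e/\delta)-\sum_{s<t}\log\sigma\big(o_s\Delta_{\ph_s}(z_s)\big)-\ell_t(\ph_t).
\end{equation}
Apart from the first term, this is the loss of the DPO iterates on labels they had not yet seen, minus the current training loss.

\begin{theorem}\label{thm:free}
Run Algorithm~\ref{alg} with the weight \eqref{eq:free}. However large $\Pi$ is, with probability at least $1-\delta$ the certificate \eqref{eq:cert} holds in every round. For each $T$, with probability at least $1-3\delta$, the bounds of Theorems~\ref{thm:main} and~\ref{thm:range} hold with $L$ replaced by $40R\,\dhel L$.
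\end{theorem}

\subsection{Online RLHF: lower bounds}

The first bound of Theorem~\ref{thm:main} cannot be improved beyond logarithms, even by algorithms that use confidence intervals and policies outside $\Pi$. The proofs for this subsection are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $k\ge80$ be integers. Let $R\ge1$, $0<\beta\le1/\log k$ and $T\ge nk^2e^R/\beta^2$. There are $\rho$, $\pref$ and a class $\Pi$ with $|\Delta_\pi|\le R$ and $\log|\Pi|=n\log(k+1)$, such that $\dsq\le2k\log(eT)$ for every $\ps\in\Pi$, and every algorithm satisfies
\[
\max_{\ps\in\Pi}\EE[\Reg]=\Omega\Big(\frac{e^R\,k\,n}{\beta\log^2k}\Big).
\]
\end{theorem}

Next, consider a \emph{linear-incentive algorithm}. Before round $t$, it chooses $\alpha_t>0$ and $\pi_t'\in\{\pref,\pi_{t-1},\ph_t\}$ by any rule based on the past, with $\pi_0=\pref$. It takes $\pi_t$ to minimize $\ell_t(\pi)-\alpha_tD(\pi_t',\pi)$ over $\Pi$, and compares responses from $\pi_t$ and $\pi_t'$. The three calibrations are those of XPO, of \citet{liyan}, and of Algorithm~\ref{alg}.

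\begin{theorem}\label{thm:linear}
For every $T\ge400$ there is an instance with two prompts, two responses, $|\Pi|=4$, $R=2$ and $\beta=1/(2\log T)$, on which every linear-incentive algorithm has $\Reg\ge\sqrt T/20$ with probability at least $1/50$.
\end{theorem}

On this instance, Theorem~\ref{thm:main} and Lemma~\ref{lem:dim}(a) bound the regret of LogVPO by $\cO(\log^4(T/\delta))$.

\section{Multi-turn LogVPO}\label{sec:multi}

Token-by-token generation is already covered, since a response may be a sequence. We now let an unknown environment, such as a user or a tool, reply at random between actions.

\paragraph{Environment and preferences.} An episode starts from $s_1\sim\rho$. At each step $i\le H$, the agent picks $a_i$ and the environment draws $s_{i+1}\sim P(\cdot|\tau_i)$, where $\tau_i=(s_1,a_1,\ldots,s_i,a_i)$. All sets are finite, and no Markov property is assumed. A model $M=(P,r)$ also gives a reward $r(\tau)\in[0,R]$ to each full trajectory, where $R\ge1$. The true model $M^\star=(P^\star,r^\star)$ lies in a finite class $\cM$.

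The probability of a trajectory factors as $P(\tau)\pi(\tau)$, where $\pi(\tau)$ is the product of its action probabilities. Define
\[
J(M,\pi)=\sum_\tau P(\tau)\pi(\tau)\Big[r(\tau)-\beta\log\frac{\pi(\tau)}{\pref(\tau)}\Big],
\qquad
\Gap(M,\pi)=\max_{\pi'}J(M,\pi')-J(M,\pi).
\]
Let $\pi_M$ be the optimal policy given by soft backward induction. In each round, two policies are run independently from a common prompt, and their trajectories receive a Bradley--Terry label. The regret sums $\Gap(M^\star,\cdot)$ over both policies and all rounds.

\paragraph{Algorithm and theory.} Let $\ell_t(M)$ be the negative log-likelihood of the past transitions and labels, and let $L=2\log(e|\cM|T/\delta)$. The algorithm runs $\ph_t=\pi_{\widehat M_t}$ and $\pt_t=\pi_{\widetilde M_t}$, where
\[
\widehat M_t\in\arg\min_{M\in\cM}\ell_t(M),\qquad
\widetilde M_t\in\arg\min_{M\in\cM}\Big\{\ell_t(M)-L\log\big(1+t\,\Gap(M,\ph_t)\big)\Big\}.
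\]
Put $\varepsilon_M(\tau)=\sum_{i\le H}\hel^2(P(\cdot|\tau_i),P^\star(\cdot|\tau_i))$ and
\[
g_M(\tau,\tau')=\frac{\varepsilon_M(\tau)+\varepsilon_M(\tau')+h\big(r(\tau)-r(\tau'),\,r^\star(\tau)-r^\star(\tau')\big)}{4H+2}\in[0,1].
\]
Let $\fd_{\cM}$ be the coefficient of Definition~\ref{def:dim} for $\{g_M:M\in\cM\}$, where $\nu$ ranges over the true laws of $(\tau,\tau')$ under pairs of policies $\pi_M,\pi_{M'}$.

\begin{theorem}\label{thm:multi}
With probability at least $1-\delta$,
\[
\Reg=\cO\big((1+\beta^{-1})(H^4R^2+He^R)\,\fd_{\cM}L\log(9HRT)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:multi}. The first inequality of Lemma~\ref{lem:dim}(a) still applies, and $\el$ is subadditive over the $2H+1$ terms of $g_M$. So $\fd_{\cM}$ is controlled by the eluder dimensions of the one-step errors. For Markov models with $S$ states, $A$ actions and a reward that depends on the final state, $\fd_{\cM}\le3(2HSA+S^2)\log(eT)$.

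\section{Conclusion and Discussion}

A value incentive attains the optimal regret of online RLHF once it is calibrated against the DPO policy and placed on a logarithmic scale. The results have three limits. First, as in the analyses of VPO and XPO, we assume that a nonconvex loss can be minimized, here up to an additive error $\lambda_t$. The hardness result of \citet{fmr} suggests that some such assumption is needed by methods that sample only from $\Pi$. Second, optimality holds in the worst case over classes with given parameters. We do not claim that $d^2$ is optimal for linear rewards, or that the extra factors in Theorems~\ref{thm:free} and~\ref{thm:multi} are necessary. Third, we treat only the online setting and report no experiments.

\appendix

\section{Analysis for the online setting}\label{app:online}

Write $\nu_t=\nu_{\pt_t,\ph_t}$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use two standard facts, proved in Appendix~\ref{app:aux}.

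\begin{lemma}\label{lem:hel}
For $a\le b$, we have $\frac15\int_a^be^{-|u|/2}\,du\le\sqrt{h(a,b)}\le\frac{b-a}4$. In particular,
\[
16\,h_\pi\le(\Delta_\pi-\Delta^\star)^2\le25e^R\,h_\pi .
\]
\end{lemma}

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, for all $t\le T$ and $\pi\in\Pi$,
\[
\sum_{s<t}\EE_{\nu_s}[h_\pi]\le\ell_t(\pi)-\ell_t(\ps)+L .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event of Lemma~\ref{lem:mle}. The proof uses only that, for some $\bar\lambda\ge L$,
\begin{equation}\label{eq:weights}
\ell_t(\ps)-\ell_t(\ph_t)\le\lambda_t
\quad\text{and}\quad
0<\lambda_t\le\bar\lambda
\qquad\text{for all }t\le T.
\end{equation}
For $\lambda_t=\bar\lambda=L$, this follows from Lemma~\ref{lem:mle}, whose left side is nonnegative.

\paragraph{Step 1: the regret of one round.} Let $w_t$ be the function of Lemma~\ref{lem:curv} for $(\pi,\pi')=(\pt_t,\ph_t)$, and let $\Gamma_t=\EE_{\nu_t}[\min\{w_t,w_t^2/\beta\}]$. Lemmas~\ref{lem:cert} and~\ref{lem:curv} give
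\[
D(\ph_t,\ps)+D(\pt_t,\ps)\le2D(\ph_t,\ps)+\Gamma_t\le17\,\Gamma_t+16/t .
\]
Hence
\begin{equation}\label{eq:sum}
\Reg\le17\sum_{t\le T}\Gamma_t+16\log(eT).
\end{equation}

\paragraph{Step 2: errors on past comparisons.} We have $\ell_t(\ph_t)\le\ell_t(\ps)$, and so $\ell_t(\pt_t)\le\ell_t(\ps)+\bar\lambda\iota$ by Lemma~\ref{lem:cert}. Lemma~\ref{lem:mle} then yields
\begin{equation}\label{eq:past}
\sum_{s<t}\EE_{\nu_s}[h_\pi]\le\Lambda:=2\bar\lambda\iota
\qquad\text{for }\pi\in\{\ph_t,\pt_t\}.
\end{equation}

\paragraph{Step 3: errors on the next comparison.} Let $g_\pi=(\Delta_\pi-\Delta^\star)^2/(4R^2)$. By Lemma~\ref{lem:hel}, the sums in \eqref{eq:past} with $g_\pi$ in place of $h_\pi$ are at most $25e^R\Lambda/(4R^2)$. This number exceeds $\log(eT)$, so Definition~\ref{def:dim} applies to each of the sequences $(g_{\ph_t})$ and $(g_{\pt_t})$. Moreover,
$w_t\le|\Delta_{\pt_t}-\Delta^\star|+|\Delta_{\ph_t}-\Delta^\star|$, so $w_t^2\le8R^2(g_{\pt_t}+g_{\ph_t})$. Therefore
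\[
\Sigma:=\sum_{t\le T}\EE_{\nu_t}[w_t^2]\le100\,e^R\,\dsq\Lambda .
\]

\paragraph{Step 4: conclusion.} By the definition of $\Gamma_t$ and Cauchy--Schwarz, $\sum_t\Gamma_t\le\min\{\Sigma/\beta,\sqrt{T\Sigma}\}$. Substitute this in \eqref{eq:sum}. \qed

\subsection{Proofs of Lemmas~\ref{lem:cert} and~\ref{lem:curv}}

Let $\pi,\pi'\in\Pi$ and $\nu=\nu_{\pi,\pi'}$. Expanding the logarithms gives
\begin{align}
\EE_\nu[\Delta_\pi-\Delta_{\pi'}]&=D(\pi,\pi')+D(\pi',\pi),\label{eq:id1}\\
\EE_\nu[\Delta_\pi-\Delta^\star]&=D(\pi,\ps)-D(\pi',\ps)+D(\pi',\pi).\label{eq:id2}
\end{align}
In particular, $D\le2R$ on $\Pi\times\Pi$.

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
From $F_t(\pt_t)\le F_t(\ps)+\lambda_t$ and $\ell_t(\pt_t)\ge\ell_t(\ph_t)$, we get
\[
\lambda_t\log\frac{1+tD(\ph_t,\ps)}{1+tD(\ph_t,\pt_t)}\le\ell_t(\ps)-\ell_t(\pt_t)+\lambda_t\le2\lambda_t .
\]
Since $e^2<8$, this proves \eqref{eq:cert}. Next, $F_t(\pt_t)\le F_t(\ph_t)+\lambda_t=\ell_t(\ph_t)+\lambda_t$. Hence
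$\ell_t(\pt_t)-\ell_t(\ph_t)\le\lambda_t(1+\log(1+2Rt))\le\lambda_t\log(9Rt)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
The disagreement between the two policies is the log-likelihood ratio for swapping the responses:
\[
Z:=\frac{\Delta_\pi-\Delta_{\pi'}}\beta=\log\frac{\pi(y|x)\,\pi'(y'|x)}{\pi(y'|x)\,\pi'(y|x)} .
\]
Let $f$ be bounded with $f(x,y',y)=-f(x,y,y')$. Pair each comparison having $Z>0$ with its swap, whose probability given $x$ is smaller by the factor $e^{-Z}$. Comparisons with $Z=0$ cancel. Thus
\[
\EE_\nu[f]=\EE_\nu\big[f\,(1-e^{-Z})\,\mathbf 1\{Z>0\}\big].
\]
Take $f=\Delta_\pi-\Delta_{\pi'}$ or $f=\Delta_\pi-\Delta^\star$. On $\{Z>0\}$ we have $f\le w$ and $0\le1-e^{-Z}\le\min\{1,w/\beta\}$. So $\EE_\nu[f]\le\EE_\nu[\min\{w,w^2/\beta\}]$ in both cases. Now apply \eqref{eq:id1}, \eqref{eq:id2} and $D\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}

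We keep \eqref{eq:sum} and \eqref{eq:past}, and bound $\Gamma_t$ differently. Let $\zeta\in(0,1]$ and $W=\beta\log(B/\zeta)$. Under $\nu_t$, each of the events
\[
\{\pt_t(y|x)<\zeta\pref(y|x)\},\qquad\{\ph_t(y'|x)<\zeta\pref(y'|x)\}
\]
has probability at most $\zeta$. Outside their union, $\Delta_{\pt_t}\ge-W$ and $\Delta_{\ph_t}\le W$.

Suppose in addition that $w_t>0$. Then the interval $[\min\{\Delta_{\ph_t},\Delta^\star\},\Delta_{\pt_t}]$ has length $w_t$ and meets $[-W,W]$. It therefore has a subinterval of length $\min\{w_t,1\}$ inside $[-W-1,W+1]$. By the triangle inequality, the value of $h$ at its two endpoints is at most $2(h_{\pt_t}+h_{\ph_t})$. Lemma~\ref{lem:hel} gives
\[
\min\{w_t,1\}^2\le50\,e^{W+1}(h_{\pt_t}+h_{\ph_t}).
\]
Since $w_t\le2R$, we also have $\min\{w_t,w_t^2/\beta\}\le(2R+\beta^{-1})\min\{w_t,1\}^2$. Hence
\[
\Gamma_t\le4R\zeta+50e\,(2R+\beta^{-1})(B/\zeta)^\beta\,\EE_{\nu_t}[h_{\pt_t}+h_{\ph_t}].
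\]
By \eqref{eq:past} and Definition~\ref{def:dim}, the expectations sum to at most $4\dhel\Lambda$. Take $\zeta=T^{-1/(1+\beta)}$ and use \eqref{eq:sum}. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Let $X_s=\log\sigma(o_s\Delta^\star(z_s))-\log\sigma(o_s\Delta_{\ph_s}(z_s))$. Then \eqref{eq:free} reads
\begin{equation}\label{eq:lam}
\lambda_t=\log(e/\delta)+\sum_{s<t}X_s+\ell_t(\ps)-\ell_t(\ph_t).
\end{equation}

\paragraph{Step 1: the weight is large enough.} Since $\ell_{t+1}(\ph_{t+1})\le\ell_{t+1}(\ph_t)$, the weights are nondecreasing, and so $\lambda_t\ge\lambda_1\ge1$. The process $\exp(-\sum_{s<t}X_s)$ is a martingale with mean one. With probability at least $1-\delta$, therefore, $\sum_{s<t}X_s\ge-\log(1/\delta)$ for all $t$. Then \eqref{eq:lam} gives $\ell_t(\ps)-\ell_t(\ph_t)\le\lambda_t$, and Lemma~\ref{lem:cert} proves the first claim.

\paragraph{Step 2: the weight is not too large.} Put $b=R+1$ and $a=2/b\le1$, and note that $X_s\le b$. Let $v=1-e^{-X_s/2}$ and $\bar h_s=\EE_{\nu_s}[h_{\ph_s}]$. Given the past, $\EE[v]=\bar h_s/2$ and $\EE[v^2]=\bar h_s$. We claim that
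\[
e^{X_s/b}=(1-v)^{-a}\le1+av+8v^2 .
\]
For $v\le1/2$, this is Taylor's theorem, as the second derivative is at most $16$ there. For $v>1/2$, the left side is at most $e$ and the right side exceeds $3$. So the conditional mean of $e^{X_s/b}$ is at most $e^{9\bar h_s}$. By Ville's inequality, with probability at least $1-\delta$,
\[
\sum_{s<t}X_s\le b\Big(9\sum_{s<t}\bar h_s+\log(1/\delta)\Big)\qquad\text{for all }t.
\]
On the event of Lemma~\ref{lem:mle}, both $\sum_{s<t}\EE_{\nu_s}[h_{\ph_t}]$ and $\ell_t(\ps)-\ell_t(\ph_t)$ are at most $L$ for $t\le T$. Definition~\ref{def:dim} gives $\sum_{s\le T}\bar h_s\le2\dhel L$. Now \eqref{eq:lam} yields $\lambda_t\le40R\,\dhel L$ for $t\le T$. On the intersection of the three events, \eqref{eq:weights} holds with this value of $\bar\lambda$, and the proofs of Theorems~\ref{thm:main} and~\ref{thm:range} apply. \qed

\subsection{Proofs of Lemma~\ref{lem:dim} and Corollary~\ref{cor:lin}}

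\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix sequences $(g_t)$ and $(\nu_t)$ satisfying the hypothesis of Definition~\ref{def:dim}.

(a) Draw $z_t\sim\nu_t$ independently, and put $S_t=\sum_{s<t}g_t(z_s)$. Since $e^u\le1+2u$ on $[0,1]$, we have $\EE[e^{S_t}]\le e^{2\Lambda}$. Hence $\EE[\max_tS_t]\le\log T+2\Lambda$. By definition, $\sum_tg_t(z_t)\le\el(\cG)(1+\max_tS_t)$, and the right side has mean at most $3\,\el(\cG)\Lambda$. For the second claim, the $j$th occurrence of any given comparison contributes at most $1/j$ to $\el(\cG)$.

(b) The functions in both families vanish when $y=y'$. So $\EE_{\nu_t}[g_t]\le K\Lambda/(t-1)$ for $t\ge2$. Sum over $t$.

(c) By Lemma~\ref{lem:hel}, a bound $\Lambda$ on the past sums for $h_\pi/2$ gives the bound $25e^R\Lambda/(2R^2)$ for $g_\pi=(\Delta_\pi-\Delta^\star)^2/(4R^2)$. Apply the definition of $\dsq$, and use $h_\pi/2\le R^2g_\pi/8$.
\end{proof}

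\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Take $R=\max\{1,2C\}$. Covering the parameter ball gives $N\le(1+4CT)^d$. The normalized squared error is $\langle\psi(z),u\rangle^2$, where $\psi(z)=(\phi(x,y)-\phi(x,y'))/2$ and $u=(\theta-\theta^\star)/R$ have norm at most $1$. Let $V_t=I+\sum_{s<t}\psi(z_s)\psi(z_s)^\top$. The $t$th term of $\el$ is at most
\[
\|\psi(z_t)\|_{V_t^{-1}}^2\le2\log\big(1+\|\psi(z_t)\|_{V_t^{-1}}^2\big)=2\log\frac{\det V_{t+1}}{\det V_t}.
\]
Summing as in \citet{abbasi} gives $\el\le2d\log(1+T)$. Apply Lemma~\ref{lem:dim}(a) and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:hel} and~\ref{lem:mle}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:hel}]
The point $(\sqrt{\sigma(-u)},\sqrt{\sigma(u)})$ lies on the unit circle at angle $\varphi(u)=\arctan e^{u/2}$. We have $\varphi'(u)=1/(4\cosh(u/2))\in[e^{-|u|/2}/4,\,1/4]$. The number $\sqrt{h(a,b)}$ is the chord of an arc of length $\varphi(b)-\varphi(a)\le\pi/2$. Such a chord is between $0.9$ and $1$ times the arc.
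\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Fix $\pi$ in the net, and let $Y_s=\log\sigma(o_s\Delta^\star(z_s))-\log\sigma(o_s\Delta_\pi(z_s))$. Given the past, $e^{-Y_s/2}$ has mean $1-\EE_{\nu_s}[h_\pi]/2$. So $\exp(\frac12\sum_{s<t}(\EE_{\nu_s}[h_\pi]-Y_s))$ is a supermartingale. Ville's inequality and a union bound prove the claim on the net, with $2\log(N/\delta)$ in place of $L$. Both $\log\sigma$ and $h(\cdot,b)$ are $1$-Lipschitz, the latter because $\sqrt{h(\cdot,b)}$ is $\frac14$-Lipschitz and at most $\sqrt2$. Passing to a general $\pi$ therefore costs at most $2$.
\end{proof}

\section{Analysis for the lower bounds}\label{app:lower}

Write $\mathrm{kl}(p,q)$ for the KL divergence between Bernoulli distributions.

\subsection{Proof of Theorem~\ref{thm:lower}}

The block structure is modeled on the contextual bandit lower bounds of \citet{frsx}.

\paragraph{Step 1: the instance.} Let $\rho$ be uniform on $n$ blocks of $k$ prompts each. Let $\mathcal Y=\{0,1\}$, $\pref(1|x)=\sigma(-R/\beta)$ and $\gamma=\beta\log k\le1$. An instance specifies, for each block, either one special prompt or none. Set $r(x,0)=0$. Set $r(x,1)=R$ on special prompts and $r(x,1)=R-\gamma$ elsewhere.

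The optimal policy picks response $1$ with probability $1/2$ on special prompts and $q=1/(k+1)$ elsewhere. Let $\Pi$ consist of these $(k+1)^n$ policies. For $\pi,\pi'\in\Pi$, we have $\pi(1|x)\pi'(0|x)\in[q/2,1/2]$. Lemma~\ref{lem:dim}(b) with $K=k+1$ gives the stated bound on $\dsq$.

Draw the blocks independently. A block has no special prompt with probability $1/2$, and otherwise has a uniformly chosen one. We count regret only in the first $T_0=\lfloor nk^2e^R/(112\gamma^2)\rfloor\le T$ rounds.

\paragraph{Step 2: exploring a block is costly.} Fix one block and condition on the others. Let $\PP_0$ be the law of the first $T_0$ rounds when the block has no special prompt, and $\PP_j$ the law when $j$ is special. For $j$ in the block, put
\[
U_j=\EE_0\sum_{t\le T_0}\big[\pi_t(1|j)+\pi_t'(1|j)\big].
\]
The variational formula for KL gives $\mathrm{kl}(p,q)\ge p-\log(1+(e-1)q)\ge p-2q$. So the expected regret on this block under $\PP_0$ is at least $\frac\beta{nk}(\sum_jU_j-4T_0)$. If $\sum_jU_j\ge5T_0$, this is at least $\beta T_0/(nk)$.

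\paragraph{Step 3: not exploring it is costly.} Otherwise, at least half of the prompts $j$ have $U_j\le10T_0/k$. Fix such a $j$. The laws $\PP_0$ and $\PP_j$ differ only in the labels of comparisons at $j$ with distinct responses. Under $\PP_0$, the expected number of these is at most $U_j/(nk)$. Since $\sigma'(u)\le e^{-u}$, Taylor's theorem gives $\mathrm{kl}(\sigma(R-\gamma),\sigma(R))\le\gamma^2e^{1-R}/2$. By the chain rule,
\[
\KL(\PP_0\,\|\,\PP_j)\le\frac{14\,T_0\gamma^2e^{-R}}{nk^2}\le\frac18 .
\]
Pinsker's inequality bounds the total variation distance by $1/4$, and so
\[
\EE_j\Big[\frac1{T_0}\sum_{t\le T_0}\pi_t(1|j)\Big]\le\frac{10}k+\frac14\le\frac38 .
\]
By $\mathrm{kl}(p,1/2)\ge2(p-1/2)^2$ and Jensen's inequality, the expected regret on prompt $j$ under $\PP_j$ is at least $\beta T_0/(32nk)$.

\paragraph{Step 4: conclusion.} In both cases the block contributes at least $\beta T_0/(128nk)$ on average over the prior. Summing over blocks gives $\beta T_0/(128k)=\Omega(e^Rkn/(\beta\log^2k))$. \qed

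\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{Step 1: the instance.} Let $m=\sqrt T\ge20$, $\mathcal X=\{1,2\}$, $\rho(2)=1/m$ and $\mathcal Y=\{0,1\}$. For $\theta\in\{0,2\}^2$, let $\pi_\theta(1|x)=\sigma((\theta_x-1)/\beta)$. Take $\pref=\pi_{(0,0)}$ and $\ps=\pi_{(0,2)}$. Then $\Delta_{\pi_\theta}(x,1,0)=\theta_x$. With $q=\sigma(-1/\beta)\le T^{-2}$ and $\gamma=1-2q$,
\[
D(\pi_\theta,\pi_{\theta'})=\gamma\sum_x\rho(x)\,\mathbf 1\{\theta_x\ne\theta_x'\}.
\]
We analyze the process in which each policy always returns its more likely response. It can be coupled to agree with the true process with probability at least $1-2/T$.

Let $S_x$ be the current DPO loss on prompt $x$ of $\theta_x=2$, minus that of $\theta_x=0$. It changes only when distinct responses are compared at $x$. It rises by $\log\frac{1+e^2}2\in(1,\frac32)$ if response $0$ wins, and falls otherwise. The objective separates over prompts:
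\begin{itemize}
\item If $\pi_t'$ has $\theta_x=0$, then $\pi_t$ has $\theta_x=2$ when $S_x<\alpha_t\gamma\rho(x)$, and $\theta_x=0$ when $S_x>\alpha_t\gamma\rho(x)$.
\item If $\pi_t'$ has $\theta_x=2$, then $\pi_t$ has $\theta_x=0$ when $S_x\ge0$.
\end{itemize}

\paragraph{Step 2: one misleading label.} Let $t_0$ be the first round with prompt $2$. At that time $S_2=0$, so the two responses differ. We have $t_0\le T/2$ with probability at least $1/2$, and response $0$ wins with probability $\sigma(-2)>0.11$. Condition on both events, after which $S_2>1$.

Call a round $t>t_0$ \emph{heavy} if $\alpha_t\gamma\ge m$. While $S_2$ is unchanged, $\pref$ and $\ph_t$ have $\theta_2=0$, and so does $\pi_t$ unless $t$ is heavy. The next change of $S_2$ therefore requires prompt $2$ to appear in round $t_0+1$, in a heavy round, or just after a heavy round.

Let $k=\lfloor m/8\rfloor$. Mark round $t_0+1$, the first $k$ heavy rounds, and their successors. Whether a round is marked is determined before its prompt is drawn. So with probability at least $1-(2k+1)/m\ge1/2$, no marked round has prompt $2$. Assume this too. All our events hold together with probability at least $0.11/4-2/T\ge1/50$.

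\paragraph{Step 3: both options are costly.} Suppose that there are fewer than $k$ heavy rounds. Then $S_2$ never changes again, and $\pi_t$ is wrong on prompt $2$ in at least $T/2-k$ rounds. The regret is at least $\gamma(T/2-k)/m\ge m/20$.

Suppose instead that there are at least $k$ heavy rounds. Call a round \emph{costly} if one of its two policies has $\theta_1=2$. Such a round has regret at least $\gamma(1-1/m)$, and $S_1$ changes only in costly rounds. If some heavy round is not costly, then at that time $S_1\ge\alpha_t\gamma\rho(1)\ge m-1$. In that case at least $2(m-1)/3\ge k$ costly rounds have already occurred. If every heavy round is costly, there are again at least $k$ costly rounds. The regret is at least $k\gamma(1-1/m)\ge m/20$. \qed

\section{Analysis for the multi-turn setting}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:multi}}

Soft backward induction sets $V=r$ on full trajectories, $Q=\EE_P[V]$ after each action, and $V=\beta\log\EE_{\pref}[e^{Q/\beta}]$ before it. The optimal action probabilities are $\pi_M=\pref\,e^{(Q-V)/\beta}$. All values lie in $[0,R]$. This bound and telescoping along the trajectory give
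\begin{equation}\label{eq:soft}
\Big|\beta\log\frac{\pi_M(\tau)}{\pref(\tau)}\Big|\le HR,
\qquad
\Gap(M,\pi)=\beta\,\KL(P\pi\,\|\,P\pi_M).
\end{equation}
In particular, $\Gap(M,\pi_{M'})\le2HR$. Let $\nu_t$ be the true law of the two trajectories in round $t$.

\paragraph{Step 1: the certificate and past errors.} Let $\eta_s(M)$ be the squared Hellinger distance between the laws of the whole observation in round $s$ under $M$ and $M^\star$. The supermartingale in the proof of Lemma~\ref{lem:mle} shows that, with probability at least $1-\delta$,
\[
\sum_{s<t}\eta_s(M)\le\ell_t(M)-\ell_t(M^\star)+L\qquad\text{for all $t$ and $M$}.
\]
The proof of Lemma~\ref{lem:cert}, with $\Gap(M,\ph_t)$ in place of $D(\ph_t,\pi)$, then gives
\begin{equation}\label{eq:cert2}
\Gap(M^\star,\ph_t)\le8\,\Gap(\widetilde M_t,\ph_t)+8/t .
\end{equation}
It also gives $\sum_{s<t}\eta_s(M)\le2L\log(9HRT)$ for $M\in\{\widehat M_t,\widetilde M_t\}$ and $t\le T$.

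For two joint laws $p,p^\star$ of a pair $(U,U')$, the triangle inequality and data processing give
\[
\big(\EE_{U\sim p^\star}\hel^2(p_{U'|U},p^\star_{U'|U})\big)^{1/2}\le\hel(p^\star_U,p_U)+\hel(p,p^\star)\le2\,\hel(p,p^\star).
\]
Apply this with $U'$ equal to each of the $2H$ next states or the label, and $U$ everything observed before it. We obtain $\EE_{\nu_s}[g_M]\le2\eta_s(M)$. The definition of $\fd_{\cM}$ now yields
\begin{equation}\label{eq:out2}
\sum_{t\le T}\EE_{\nu_t}\big[g_{\widehat M_t}+g_{\widetilde M_t}\big]\le8\,\fd_{\cM}L\log(9HRT).
\end{equation}

\paragraph{Step 2: reduction to a value difference.} Fix $t$, drop it from the notation, and write $\pi=\pt_t$ and $\pi'=\ph_t$. Define
\[
\Psi(M)=J(M,\pi)-J(M,\pi'),\qquad
\Gamma=\max_{M\in\{\widehat M,\widetilde M\}}|\Psi(M)-\Psi(M^\star)| .
\]
We have $\Psi(\widetilde M)=\Gap(\widetilde M,\pi')\ge0$ and $-\Psi(\widehat M)=\Gap(\widehat M,\pi)\ge0$. Therefore both gaps are at most $2\Gamma$. Also,
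\[
\Gap(M^\star,\pi)-\Gap(M^\star,\pi')=-\Psi(M^\star)\le\Psi(\widetilde M)-\Psi(M^\star)\le\Gamma .
\]
By \eqref{eq:cert2}, the regret of the round is at most $33\,\Gamma+16/t$.

\paragraph{Step 3: a second-order bound on $\Gamma$.} Apply the mean value theorem to $u\mapsto\beta(u\log(u/\pref(\tau))-u)$ between $\pi(\tau)$ and $\pi'(\tau)$. Since $\sum_\tau P\pi=\sum_\tau P\pi'=1$, we get
\[
\Psi(M)=\sum_\tau P\,(\pi-\pi')(r-c),
\]
where $c(\tau)$ does not depend on $M$, and $|c|\le HR$ by \eqref{eq:soft}. Let $M=(P,r)$ attain the maximum in $\Gamma$. Then
\begin{equation}\label{eq:split}
\Gamma\le2HR\sum_\tau|P-P^\star|\,|\pi-\pi'|+\Big|\sum_\tau P^\star(\pi-\pi')(r-r^\star)\Big| .
\end{equation}
With $f=r-r^\star$, define
\[
\chi(P)=\sum_\tau P\,\frac{(\pi-\pi')^2}{\pi+\pi'},\qquad
\xi=\sum_\tau(\sqrt P-\sqrt{P^\star})^2(\pi+\pi'),\qquad
v=\EE_\nu\big[(f(\tau)-f(\tau'))^2\big].
\]
We use the inequalities $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$ and $\hel^2\le\KL$. By Cauchy--Schwarz, the first sum in \eqref{eq:split} is at most $\sqrt{2\xi\,(\chi(P)+\chi(P^\star))}$.

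In the second sum, we may subtract from $f$ any function $\bar f$ of the prompt. Let $\bar f$ be the average of the conditional means of $f$ given the prompt under $P^\star\pi$ and $P^\star\pi'$. The two trajectories are independent given the prompt, so $\sum_\tau P^\star(\pi+\pi')(f-\bar f)^2\le v$. By Cauchy--Schwarz, the second sum is at most $\sqrt{v\,\chi(P^\star)}$ in absolute value.

One of $\pi,\pi'$ equals $\pi_M$. So \eqref{eq:soft} and Step 2 give $\chi(P)\le2\,\hel^2(P\pi,P\pi')\le4\Gamma/\beta$. From $P^\star\le2P+2(\sqrt P-\sqrt{P^\star})^2$, we get $\chi(P^\star)\le2\chi(P)+2\xi$. Put $u=(HR\sqrt{8\xi}+\sqrt v)^2$, so that $2\xi\le u$. Then \eqref{eq:split} becomes
\[
\Gamma^2\le u\,(12\,\Gamma/\beta+u),\qquad\text{and hence}\qquad\Gamma\le(1+12/\beta)\,u .
\]

\paragraph{Step 4: conclusion.} Consider the hybrid trajectory laws that use $P^\star$ for the first $i$ transitions and $P$ afterwards. Under either policy, the squared Hellinger distance between hybrids $i-1$ and $i$ is the true expectation of $\hel^2(P(\cdot|\tau_i),P^\star(\cdot|\tau_i))$. The triangle inequality and Cauchy--Schwarz give
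\[
\xi\le H\,\EE_\nu[\varepsilon_M(\tau)+\varepsilon_M(\tau')]\le H(4H+2)\,\EE_\nu[g_M].
\]
Lemma~\ref{lem:hel} gives $v\le25e^R(4H+2)\EE_\nu[g_M]$. Thus $u=\cO(H^4R^2+He^R)\,\EE_\nu[g_M]$. Sum the bound $33\,\Gamma+16/t$ over the rounds and apply \eqref{eq:out2}. \qed

\end{document}
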